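# Weighted Sums Are Harder than ε-Constraints: A Dichotomy under SETH for Semi-obnoxious Network Location with Sum and Center Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-obnoxious facility is to be placed anywhere on an undirected network with $n$ nodes and $m$ edges. The objectives are medians, anti-medians, centers and anti-centers, and the data are polynomially bounded integers. For a fixed number of objectives, an efficient point can be found in roughly $mn$ time, either by minimizing a weighted sum or by imposing ε-constraints. Assuming the Strong Exponential Time Hypothesis (SETH), we determine for both methods and every set of objective types whether this cubic bound can be beaten by a polynomial factor.

Without center objectives, the ε-constraint problem is solved in $O(n^{2.9983})$ time, using a recent matrix product theorem of Alman and Vassilevska Williams. The same bound holds for weighted sums of medians only, or of obnoxious objectives only. All other cases need $(mn)^{1-o(1)}$ time under SETH, at every polynomial edge density. They include the sum of one median and one obnoxious objective, and the classical absolute center problem. With an unbounded number of center objectives, the whole efficient set needs $(mn)^{2-o(1)}$ time under SETH.

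Keywords: Multicriteria, Semi-obnoxious, Facility Location, Networks, Absolute Center, Fine-grained Complexity.

## 1 Introduction

People want an airport or a waste plant to be easy to reach and yet far from their homes. Hamacher, Labbé, Nickel and Skriver [10], extending [9], model this conflict by $Q$ push and pull objectives on a network. They cut the edges into roughly $mn$ subedges on which all objectives are linear. A lower envelope then gives the trade-off curve of two sum objectives in $O(mn\log n)$ time, and a pairwise comparison handles $Q$ sum objectives in $O(Qm^2n^2)$ time. They carry the method over to center objectives, and doubt that it can then be improved.

The product $mn$ is also the barrier for single objectives. Kariv and Hakimi [13] find Hakimi's absolute center [8] in $O(mn+n^2\log n)$ time. The anti-median of Church and Garfinkel [5] is found in $O(mn)$ time from the distance matrix; see Tamir [18] and Colebrook *et al.* [6]. Burkard and Krarup [3] treat the median with weights of both signs, which is the weighted sum of a median and an anti-median, in linear time on a cactus. On general dense networks the bounds for all these problems are cubic.

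We ask when the $mn$ subedges really have to be inspected. Table 1 answers this for the two standard ways of producing an efficient point.

| Types of objectives allowed | ε-constraints | Weighted sum |
|---|---|---|
| median only | subcubic | subcubic |
| anti-median, anti-center, or both | subcubic | subcubic |
| median and an obnoxious type, no center | **subcubic** | **cubic** |
| any set containing center | cubic | cubic |

Table 1: Fixed $Q$ and polynomially bounded integer data. "Subcubic" means $O(n^{2.9983})$ time. "Cubic" means that $O(n^{3-\varepsilon})$ time is impossible under SETH for every $\varepsilon>0$.

The third row is the semi-obnoxious model, and it reverses the usual order of difficulty. In combinatorial optimization a weighted sum is normally as easy as one objective, while ε-constraints make the problem hard (Ehrgott [7]). Here push and pull can each be optimized in subcubic time, even under constraints on the other, but their sum cannot. The last row shows that the exponent of the 1979 algorithm of Kariv and Hakimi is optimal under SETH.

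The closest earlier lower bounds concern facilities at nodes. Abboud *et al.* [1] show that the node center and node median are subcubically equivalent to all-pairs shortest paths. Lincoln *et al.* [15] derive $mn$ lower bounds for such problems from a hypothesis on weighted cliques. Alman and Vassilevska Williams [2] have since refuted both the shortest path hypothesis and the clique hypothesis, and the node problems are now subcubic. Their work leaves SETH intact, and it is the engine of our upper bounds. We know of no earlier subcubic algorithm for the anti-median on general networks with lengths of this size, and no earlier cubic SETH bound for a single-facility problem on a network.

Our reductions use the splitting of variables of Williams [20] and one hub per coordinate, as in Roditty and Vassilevska Williams [17]. A three-way split gives cubic bounds for flow problems in Krauthgamer and Trabelsi [14]. The new ingredient is that a point of the network stores three partial assignments: two in the endnodes of its edge, and one in its position on the edge.

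Section 2 defines the problems and states the results. Section 3 gives the algorithm. Section 4 treats weighted sums of a push and a pull objective, Section 5 treats center objectives, and Section 6 concludes.

## 2 Problem formulation and definitions

Let $G(\mathcal V,\mathcal E)$ be a simple, connected, undirected network with nodes $v_1,\dots,v_n$, positive edge lengths $l(e)$ and distance matrix $D$. A **point** $x=(e,t)$ lies on the edge $e=(v_i,v_j)$, at distance $t\in[0,l(e)]$ from $v_i$ along $e$. Then

$$d(x,v_k)=\min\{D_{ik}+t,\;D_{jk}+l(e)-t\}.\tag{1}$$

Each objective $f^q$, $q=1,\dots,Q$, has its own positive node weights $w_k$ and is minimized. There are four types, shown with their symbols in the classification scheme used in [10].

| Type | Symbol | $f^q(x)$ | Shape on an edge |
|---|---|---|---|
| median | $\sum$ | $\sum_k w_kd(x,v_k)$ | concave |
| anti-median | $\sum_{obnox}$ | $-\sum_k w_kd(x,v_k)$ | convex |
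| center | $\max$ | $\max_k w_kd(x,v_k)$ | neither |
| anti-center | $\max_{obnox}$ | $-\min_k w_kd(x,v_k)$ | convex |

The anti-median and the anti-center are the **obnoxious** types. Write $f=(f^1,\dots,f^Q)$. A point $y$ **dominates** $x$ if $f(y)\le f(x)$ and $f(y)\ne f(x)$. The undominated points are **efficient** and form the set $\mathcal X_{Par}$.

**Definition 1** *The **weighted sum problem** (WS) is to minimize $\sum_q\lambda_qf^q(x)$ over all points $x$, for given multipliers $\lambda_q>0$.*

**Definition 2** *The **ε-constraint problem** (EC) is to minimize $f(x)$ lexicographically subject to $f(x)\le z$, for given rational or infinite bounds $z_q$, or to report infeasibility.*

Every solution of either problem is efficient. EC also tests efficiency, since $x$ is efficient exactly when the optimal vector for $z=f(x)$ is $f(x)$.

Throughout, lengths, weights, multipliers, and the numerators and denominators of finite bounds are integers of absolute value $n^{O(1)}$. Time is measured on a word RAM with $O(\log n)$-bit words, and $\tilde O$ hides powers of $\log n$.

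The graph of an objective over one edge can be built from $D$ in $O(n\log n)$ time, by sorting the breakpoints of (1) or by computing an envelope [11]. So for fixed $Q$, both WS and EC are solvable in $\tilde O(mn)$ time.

We use SETH in the form given by the sparsification lemma [12]. *For every $\varepsilon>0$ there is a $C$ such that satisfiability of CNF formulas with $N$ variables and at most $CN$ clauses cannot be decided in $O(2^{(1-\varepsilon)N})$ time.*

**Theorem 1** *For fixed $Q$, the following problems can be solved deterministically in $O(n^{2.9983})$ time:*

*(a) EC, if there is no center objective;*

*(b) WS, if all objectives are obnoxious or all are medians.*

**Theorem 2** *Assume SETH, and fix $\gamma\in[1,2]$ and $\varepsilon>0$. On networks with $m=\Theta(n^\gamma)$, none of the following can be solved in $O((mn)^{1-\varepsilon})$ time:*

*(a) WS with one median and one anti-median;*

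*(b) WS with one median and one anti-center;*

*(c) the minimization of one center objective with all weights equal to 1.*

*For $\gamma>1$ this holds even if $D$ is given with the input.*

Problem (c) is a special case of both WS and EC, so these two theorems give all of Table 1. The next result concerns the whole efficient set.

**Theorem 3** *Assume SETH, and fix $\gamma\in[1,2]$ and $\varepsilon>0$. Consider networks with $m=\Theta(n^\gamma)$ and $Q$ center objectives with weights in $\{1,2\}$, where $Q$ is part of the input. No algorithm decides in $Q^{O(1)}(mn)^{2-\varepsilon}$ time whether all points in a given list of at most $mn$ points are efficient. Hence $\mathcal X_{Par}$ cannot be listed in that time.*

The subedge comparison of [10] takes $\tilde O(Q^{O(1)}m^2n^2)$ time on such instances, so its exponent is optimal under SETH. The answer in Theorem 3 is one bit, so the obstacle is not the size of the output.

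### 2.1 Example

This example shows how a sum of distances can compare information held by the two ends of an edge. Let $u$ be the offset of $x$ from some position on the edge. Suppose that the distance from $x$ to some node is a constant plus $\min\{u+\alpha,\beta-u\}$. Here the bit $\alpha$ depends on the left endnode and the bit $\beta$ on the right one.

Add a second such node with both bits complemented, and write $y^+=\max\{y,0\}$. Then

$$\min\{u+\alpha,\beta-u\}+\min\{u+1-\alpha,1-\beta-u\}=1-2|u|-|\alpha-\beta|\,(1-2|u|)^+.\tag{2}$$

Indeed, the left side is $1-2|u|$ if $\alpha=\beta$, and $1-\max\{1,2|u|\}$ otherwise.

The sum is concave in both cases, and the bits only decide whether its peak is cut off. A push objective can cancel the fixed part $1-2|u|$. What remains is a dent that is present exactly when $\alpha\ne\beta$.

## 3 Solution method for $1/G/\bullet/d(\mathcal V,G)/(Q_1\text{-}\sum_{obnox},Q_2\text{-}\sum,Q_3\text{-}\max_{obnox})$

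We run a binary search on all edges at once. Each step requires the objective values at one point of every edge, and we first show how to get these in subcubic time.

### 3.1 Sums over triangles

**Theorem 4** (Alman and Vassilevska Williams [2, Theorem 1]) *Let $n\ge\Delta^{18}$. Let $X$ and $Y$ be integer matrices of sizes $n\times\Delta$ and $\Delta\times n$, with entries of absolute value $n^{O(1)}$. Any prescribed set of at most $n^2/\sqrt\Delta$ entries of $XY$ can be computed deterministically in $O(n^2/\Delta^{0.063})$ operations on $O(\log n)$-bit integers.*

We need a weighted form of triangle counting, and prove it for completeness. The choice of a prime by matrix multiplication follows [2], and the passage from inequalities to equations follows [19]. Unweighted counting is studied in [4], and sharper reductions from Exact Triangle are given in [16]. We do not optimize the exponent. The bracket $[\cdot]$ denotes an indicator.

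**Lemma 1** *Let $a,b,c,\xi,\eta$ be $n\times n$ integer matrices with entries of absolute value $n^{O(1)}$. The $n^2$ sums*

$$\sum_k\xi_{ik}\eta_{kj}\,[a_{ik}+b_{kj}<c_{ij}]$$

*can be computed in $\tilde O(n^{2.99825})$ time.*

**Proof:** We first treat the sums with "$=$" in place of "$<$". Put $\Delta=\lfloor n^{1/18}\rfloor$ and $g=\lfloor\Delta^{0.4685}\rfloor$.

Call a triple $(i,j,k)$ *false* for a prime $p$ if $a_{ik}+b_{kj}-c_{ij}$ is a nonzero multiple of $p$. There are $\Omega(\sqrt\Delta/\log n)$ primes in $[\sqrt\Delta/2,\sqrt\Delta]$, and each triple is false for $O(1)$ of them. So one of these primes has $O(n^3\log n/\sqrt\Delta)$ false triples.

To find such a prime, count for each $p$ the triples with $a_{ik}+b_{kj}\equiv c_{ij}\pmod p$. The counts can be read from the product of the matrices $(y^{a_{ik}})$ and $(y^{b_{kj}})$ over $\mathbb Z[y]/(y^p-1)$. Strassen's algorithm takes $O(n^{2.81}\Delta^{3/2})=O(n^{2.9})$ time for all primes together. The number of exact equalities does not depend on $p$, so the smallest count gives the fewest false triples. Fix that prime.

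Divide the indices $k$ into $O(n/g)$ groups of size at most $g$. Divide the pairs $(i,j)$ into $O(\sqrt\Delta)$ batches of size at most $n^2/\sqrt\Delta$, such that $c_{ij}$ has a constant residue $\rho$ modulo $p$ within each batch. For a group $\Gamma$ and a batch, define

$$X_{i,(k,\mu)}=\xi_{ik}[a_{ik}\equiv\mu],\qquad Y_{(k,\mu),j}=\eta_{kj}[b_{kj}\equiv\rho-\mu],\qquad k\in\Gamma,\ 0\le\mu<p.$$

The inner dimension is at most $gp\le\Delta$, and we pad it with zeros. Theorem 4 gives, for every pair in the batch,

$$\sum_{k\in\Gamma}\xi_{ik}\eta_{kj}\,[a_{ik}+b_{kj}\equiv c_{ij}].\tag{3}$$

Six further products, with $\xi_{ik}\eta_{kj}$ replaced by the monomials in $a_{ik},b_{kj}$ of degree at most two, give

$$\sum_{k\in\Gamma}(a_{ik}+b_{kj}-c_{ij})^2\,[a_{ik}+b_{kj}\equiv c_{ij}].\tag{4}$$

If (4) is zero, no triple $(i,j,k)$ with $k\in\Gamma$ is false, and (3) is the correct contribution of $\Gamma$. Otherwise we compute that contribution directly in $O(g)$ time and charge it to a false triple. The total time is

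$$O\Big(n^{2.9}+\frac ng\sqrt\Delta\,\frac{n^2}{\Delta^{0.063}}+g\,\frac{n^3\log n}{\sqrt\Delta}\Big)=\tilde O(n^3\Delta^{-0.0315})=\tilde O(n^{2.99825}).$$

Now consider "$<$". After shifting the entries we may assume that $a,b,c\ge0$. For one triple, drop the indices and put

$$\delta_\nu=\lfloor (c+1)/2^\nu\rfloor-\lfloor a/2^\nu\rfloor-\lfloor b/2^\nu\rfloor.$$

Then $a+b<c$ means $\delta_0\ge2$, and $\delta_H=0$ for a common $H=O(\log n)$. Let $a^\nu,b^\nu,c^\nu$ be bit number $\nu$ of $a$, $b$ and $c+1$. We have $\delta_\nu=2\delta_{\nu+1}+c^\nu-a^\nu-b^\nu$. Thus $\delta_{\nu+1}\ge2$ forces $\delta_\nu\ge2$, and $\delta_{\nu+1}\le0$ forces $\delta_\nu\le1$. Telescoping gives

$$[a+b<c]=\sum_{\nu<H}[\delta_{\nu+1}=1]\,[a^\nu+b^\nu\le c^\nu].$$

Split each term according to the values of $a^\nu$ and $b^\nu$, and absorb the two indicators into $\xi$ and $\eta$. This leaves $O(\log n)$ instances with "$=$". ■

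With $\xi=\eta=1$, a simultaneous binary search on the $c_{ij}$ computes a $(\min,+)$-product. Repeated squaring therefore gives $D$ in $\tilde O(n^{2.99825})$ time, and we assume from now on that $D$ is known.

### 3.2 Searching all edges at once

Call a rational number *small* if its numerator and denominator are $n^{O(1)}$ in absolute value.

**Lemma 2** *Given a small $t_e$ for every edge $e$, a median, anti-median or anti-center objective can be evaluated at all points $(e,t_e)$ in $\tilde O(n^{2.99825})$ time.*

**Proof:** For $e=(v_i,v_j)$ put $c_{ij}=\lceil l(e)-2t_e\rceil$. By (1),

$$d(x,v_k)=D_{jk}+l(e)-t_e+[D_{ik}-D_{jk}<c_{ij}]\,\big(D_{ik}-D_{jk}-l(e)+2t_e\big).$$

Apply Lemma 1 with $a_{ik}=D_{ik}$ and $b_{kj}=-D_{jk}$, taking for $(\xi_{ik},\eta_{kj})$ the three choices $(w_kD_{ik},1)$, $(w_k,D_{jk})$ and $(w_k,1)$. Together with the $n$ numbers $\sum_kw_kD_{jk}$, the results give $\sum_kw_kd(x,v_k)$ on all edges.

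For an anti-center, let $\phi_i(t)=\min_kw_k(D_{ik}+t)$. These $n$ envelopes of lines are built in $O(n^2\log n)$ time. The objective value is $-\min\{\phi_i(t_e),\phi_j(l(e)-t_e)\}$, which takes $O(\log n)$ time per edge. ■

**Lemma 3** *Let $\varphi$ be a sum of $O(1)$ functions of the forms $\sum_kw_kd(x,v_k)$ and $\min_kw_kd(x,v_k)$, and let $z$ be small. In $\tilde O(n^{2.99825})$ time we can find, on every edge, a maximizer of $\varphi$ and the intervals $\{\varphi\ge z\}$ and $\{\varphi>z\}$. The maximizers and the interval ends are small.*

**Proof:** On an edge, $\varphi$ is concave. Its pieces have integer slopes and intercepts bounded by some $K=n^{O(1)}$. So the leftmost maximizer $t^*$ has denominator at most $2K$.

Binary search over the multiples of $\theta=1/(16K^2)$ finds the first $t$ with $t=l(e)$ or $\varphi(t+\theta)\le\varphi(t)$. By concavity, $|t^*-t|\le\theta$. Distinct fractions with denominators at most $2K$ differ by at least $4\theta$, so continued fractions recover $t^*$.

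The function $\varphi$ is monotone on each side of $t^*$. An end of one of the two intervals is a node, a breakpoint, or the point where a nonconstant piece takes the value $z$. It is therefore small, and is found in the same way.

All edges are searched in parallel, with $O(\log n)$ calls to Lemma 2. ■

### 3.3 The algorithm

Algorithm 3.1:

1. On every edge, find a minimizer of each obnoxious objective.
2. For $q=1$ to $Q$ do
   - on every edge, compute $\{x: f(x)\le z\}$ as a union of closed intervals, and stop if all these sets are empty;
   - take as candidates the ends of the intervals and, if $f^q$ is obnoxious, its feasible minimizers from Step 1;
   - evaluate $f^q$ at the candidates, let $x^*$ be a best one, and set $z_q=f^q(x^*)$.
3. Output $x^*$.

**Proof of Theorem 1:** On an edge, a bound on an obnoxious objective leaves one closed interval. A bound on a median removes one relatively open interval. Lemma 3 finds these intervals, and the feasible part of the edge consists of at most $Q+1$ closed intervals.

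A concave function attains its minimum over an interval at an end. A convex function attains it at an end or at the minimizer from Step 1. So round $q$ minimizes $f^q$ over the points that were optimal in the earlier rounds. Each round uses $O(Q)$ calls to Lemmas 2 and 3. Since there are only $Q$ rounds, all numbers remain small. This proves (a).

For (b), if all objectives are obnoxious, apply Lemma 3 to $\varphi=-\sum_q\lambda_qf^q$ and compare the $m$ maximizers by Lemma 2. If all are medians, their weighted sum is concave on each edge. Then some node is optimal [8], and it is found from $D$ in $O(n^2)$ time. ■

## 4 Bicriteria case: one push and one pull objective

### 4.1 Encoding a formula in a network

Take a formula with $N$ variables and $r$ clauses, where $1\le r\le CN$. Split the variables into three blocks. The third block has $\lceil N/(\gamma+1)\rceil$ variables, and the others are divided as evenly as possible between the first two.

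Number the assignments to the third block $s=1,\dots,S$. Let $A$ and $B$ be lists of length $M=\lceil2(rS)^{\gamma/2}\rceil$ that contain, with repetitions, all assignments to the first and to the second block.

A **pattern** is a function from $A$ or from $B$ to $\{0,1\}$. For a clause $c$, let $\alpha_c(a)=1$ exactly when $a$ does not satisfy $c$, and define $\beta_c(b)$ likewise. Let $\alpha_{cs}$ be the zero pattern if $s$ satisfies $c$, and $\alpha_c$ otherwise. The number of clauses left unsatisfied by $(a,b,s)$ is

$$I(a,b,s)=\sum_c\alpha_{cs}(a)\,\beta_c(b).$$

Given an integer $L\ge3$, put $R=4L$. A **probe network** is built as follows.

- The entries of $A$ and $B$ are nodes. Each $a\in A$ is joined to each $b\in B$ by a **main edge** of length $L$. The point on it at distance $t$ from $a$ is written $(a,b,t)$. It is a **slot** if $t\in\{1,\dots,L-1\}$.
- Each pattern $\alpha$ on $A$ that we use has a **hub** $h_\alpha$, joined to every $a$ by an edge of length $1+\alpha(a)$. Each pattern $\beta$ on $B$ that we use has a hub $h'_\beta$, joined to $B$ in the same way. The hubs $h=h_0$ and $h'=h'_0$ of the zero patterns are always present.
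- A **probe** $(s,\alpha,\beta)$, with integer $1\le s\le L-1$, is a node with two edges. One goes to $h_\alpha$ and has length $R-s-1$. The other goes to $h'_\beta$ and has length $R-(L-s)-1$. Different probes may have the same triple.

**Lemma 4** *For $x=(a,b,t)$ and a probe $z=(s,\alpha,\beta)$,*

$$d(x,h)=t+1,\qquad d(x,h')=L-t+1,\qquad d(x,z)=R+\min\{t-s+\alpha(a),\;s-t+\beta(b)\}.$$

*A point on no main edge has distance at least $L+1$ from $h$ or from $h'$.*

**Proof:** Call the nodes of $A$ and the hubs $h_\alpha$ *left*, and the nodes of $B$ and the hubs $h'_\beta$ *right*. Every edge at a probe has length at least $3L$. A path from a left node or a probe to a right hub contains such an edge, or else it contains a main edge and one more edge. Its length is therefore at least $L+1$. The same holds with the sides exchanged.

An edge that is not main has both ends among the left nodes and probes, or both among the right nodes and probes. This proves the last claim.

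We have $d(a,h_\alpha)=1+\alpha(a)$, since any other path has at least two edges. Also $d(b,h)=L+1$. With their mirror images and (1), these give the first two formulas.

A shortest route from $a$ that enters $z$ from $h_\alpha$ has length $R-s+\alpha(a)$. A route that enters from $h'_\beta$ has length at least $R+s$. Hence $d(a,z)=R-s+\alpha(a)$, and likewise $d(b,z)=R-(L-s)+\beta(b)$. Now apply (1). ■

Each network below has $L=O(S)$, $O(r)$ hubs, $\Theta(rS)$ probes, and at most $S+1$ pendant nodes attached to hubs. Therefore

$$n=\Theta(rS),\qquad m=\Theta(M^2)=\Theta(n^\gamma),\qquad mn=2^NN^{O(1)}.\tag{5}$$

The network is built in $2^{\gamma N/(\gamma+1)}N^{O(1)}$ time. If its optimal value decides satisfiability, an $O((mn)^{1-\varepsilon})$ algorithm contradicts SETH, because the saving in the exponent does not depend on $C$.

Removing the hubs leaves only isolated nodes and a complete bipartite graph with equal lengths. So $D$ follows from the shortest path trees of the hubs in $n^2N^{O(1)}=2^{2N/(\gamma+1)}N^{O(1)}$ time. For $\gamma>1$ the reduction can therefore supply $D$. To prove Theorem 2, it remains to make the optimal value decide satisfiability.

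### 4.2 A median that counts clauses

Let $L=S+1$. For every clause $c$ and every $s$, consider the three pairs of patterns

$$(\alpha_{cs},\beta_c),\qquad(\alpha_{cs},1),\qquad(1,\beta_c).$$

For each such pair $(\alpha,\beta)$, create the probes $(s,\alpha,\beta)$ and $(s,1-\alpha,1-\beta)$. Let $P(x)$ be the sum of the distances from $x$ to these $6rS$ probes.

Any two bits satisfy $|\alpha-\beta|+|\alpha-1|+|1-\beta|=2-2\alpha\beta$. Lemma 4 and (2) therefore give, for $x=(a,b,t)$,

$$P(x)=\psi(t)-2\sum_{s=1}^S\big(r-I(a,b,s)\big)\,(1-2|t-s|)^+,\tag{6}$$

where

$$\psi(t)=3rS(2R+1)-6r\sum_{s=1}^S|t-s|.$$

The concave function $\psi$ is the same on all main edges. Put

$$\tau(x)=d(x,h)-1,\qquad E(x)=d(x,h)+d(x,h')-(L+2).$$

The shortest paths from $h$ to $h'$ are the paths $h,a,b,h'$, of length $L+2$. Call their union the **core**. Then $E=0$ on the core and $E>0$ elsewhere.

Call $(e,t)$ a **grid point** if $2t$ is an integer. By (1), the distance to any node is linear between consecutive grid points.

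**Lemma 5** *Let $\Pi$ be a function on the network that is linear between consecutive grid points and equals $\psi(\tau(x))$ on the core. Let $\Lambda\ge\max|P-\Pi|$ be an integer, and put $F=P+\Lambda E-\Pi$. If the formula is satisfiable, then $F=-2r$ at some slot. Otherwise $F\ge-2r+2$ everywhere.*

**Proof:** On a main edge, $F$ is the second term of (6), and at most one of its summands is nonzero at any point. So $F=-2r$ at the slot of a satisfying assignment. If there is no such assignment, then $F\ge-2(r-1)$ on all main edges.

It remains to show $F\ge0$ on the other edges, and it suffices to check grid points. At a grid point $E$ is an integer. Outside the core it is then at least 1, and so $F\ge0$.

Let $x$ lie on an edge $(h,a)$, at distance $y$ from $a$. Then $\tau(x)=-y$, and

$$P(x)\ge P(a)-6rSy=\psi(0)-6rSy=\psi(-y).$$

So $F(x)\ge0$. The edges $(b,h')$ are treated in the same way, with $\tau(x)=L+y$. ■

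### 4.3 Cancelling $\psi$ by a push objective

**Proof of Theorem 2(a):** Add probes $z_s=(s,0,0)$ for $s=1,\dots,S$, which are not counted in $P$.

On the main edges, $d(x,z_s)=R-|\tau(x)-s|$ by Lemma 4. This also holds on the rest of the core, because $h$ lies on a shortest path from each $a$ to $z_s$, and $h'$ on one from each $b$. Hence

$$\Pi(x)=3rS+6r\sum_s d(x,z_s)$$

meets the conditions of Lemma 5, with a polynomially bounded $\Lambda$.

Up to a known constant, $F$ is the sum of a median and an anti-median. The median has weight 1 on the probes of $P$ and weight $\Lambda$ on $h$ and $h'$. The anti-median has weight $6r$ on the $z_s$. Adding 1 to the weight of every node in both objectives makes all weights positive and does not change their sum. By Lemma 5, the optimal value of WS decides satisfiability. ■

**Proof of Theorem 2(b):** Use Lemma 5 with $\Pi(x)=\psi(\tau(x))$. This function is linear between consecutive grid points, since $\psi$ breaks only at integers. Put $\sigma=6rS+1$ and

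$$\chi(y)=\psi(y-1)+\sigma y=\min_{0\le j\le S}(\omega_jy+\kappa_j).$$

The slopes $\omega_j$ of this concave function are integers with $1\le\omega_j<2\sigma$. Its intercepts satisfy $\kappa_j\ge\chi(0)=\psi(-1)>0$.

Attach a pendant node $p_j$ to $h$, for each $j$. Let the length $l_j$ of its edge be $\kappa_j/\omega_j$, rounded up to a multiple of $1/(2\sigma)$. Thus $\kappa_j\le\omega_jl_j<\kappa_j+1$.

The formula for $F$ extends to the new edges, and $F\ge F(h)$ on them. Indeed, as we move away from $h$, $P$ grows at rate $6rS$, $E$ grows, and $\psi$ has slope at most $6rS$. So the conclusion of Lemma 5 still holds.

Let $U(x)=\min_kw_kd(x,v_k)$, with weight $\omega_j$ on $p_j$ and weight $\chi(L)$ on all other nodes. The triangle inequality gives

$$U(x)\le\min_j\omega_j\big(d(x,h)+l_j\big)<\chi(d(x,h))+1\quad\text{for all }x.$$

A slot $x$ has distance at least 1 from every node, and $d(x,h)\le L$. So $U(x)\ge\chi(d(x,h))$ at every slot.

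Take the median

$$V(x)=P(x)+\Lambda\big(d(x,h)+d(x,h')\big)+\sigma\,d(x,h).$$

Then $V(x)-\chi(d(x,h))=F(x)+\Lambda(L+2)$. With $T=\Lambda(L+2)-2r$, it follows that $\min(V-U)\le T$ if the formula is satisfiable, and $\min(V-U)>T+1$ otherwise.

Finally, multiply all lengths by $2\sigma$ to make them integers. Multiply the weights of both objectives by an integer exceeding $n$ times the largest distance between two points. Then add 1 to every weight of the median. This last change is smaller than the scaled gap. All data are now positive, polynomially bounded integers. ■

The optimal value of WS can be read from the trade-off curve. So under SETH the $O(mn\log n)$ bicriteria bound of [10] has the optimal exponent, even if only the best point for one given pair of multipliers is wanted.

## 5 Center objectives: $1/G/\bullet/d(\mathcal V,G)/(Q\text{-}\max)_{Par}$

We add **guards** to a probe network. They are the probes $(s,0,1)$ for $1\le s\le L-2$, and two pendant nodes $p$ and $p'$, attached to $h$ and $h'$ by edges of length $R-L$.

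**Lemma 6** *The largest distance from $x$ to a guard equals $R$ if $x$ is a slot, and exceeds $R$ otherwise. From a slot $(a,b,t)$, a probe $(s,\alpha,\beta)$ has distance $R+1$ if $t=s$ and $\alpha(a)=\beta(b)=1$. In every other case, the distance from a slot to a node is at most $R$.*

**Proof:** A point on one of the two pendant edges is farther than $R$ from the other pendant node. Any other point $x$ is within $R$ of both $p$ and $p'$ exactly when $d(x,h)\le L$ and $d(x,h')\le L$. By Lemma 4, this means $x=(a,b,t)$ with $1\le t\le L-1$.

The guard $(s,0,1)$ then has distance $R+\min\{t-s,\,s+1-t\}$. This exceeds $R$ exactly when $s<t<s+1$, and it equals $R$ for $t\in\{s,s+1\}$. The first claim follows.

The claim on probes is Lemma 4 for integer $t$. The hubs and the nodes of $A$ and $B$ are within $L+1$ of every slot. ■

### 5.1 The absolute center

**Proof of Theorem 2(c):** Let $L=S+1$. Use the guards and the probes $(s,\alpha_{cs},\beta_c)$ for all $c$ and $s$. By Lemma 6, $\max_kd(x,v_k)\le R$ holds exactly when $x$ is a slot $(a,b,s)$ with $I(a,b,s)=0$. So the optimal value is at most $R$ if and only if the formula is satisfiable. ■

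The edge lengths in this reduction are only $O(n)$.

### 5.2 The whole efficient set

**Proof of Theorem 3:** We may assume that $N$ is even. Split the variables into two halves, and encode each half as in Section 4.1. The two encodings have the same $M$ and $S$, so we can index them by the same node sets $A$ and $B$. Write $\alpha_{cs},\beta_c$ for the patterns of the first half and $\hat\alpha_{cs},\hat\beta_c$ for those of the second.

Let $L=2S+1$. For $1\le s\le S$, the *early* slot $(a,b,s)$ represents an assignment to the first half, and the *late* slot $(a,b,S+s)$ one to the second half. Define vectors $u,\hat u\in\{0,1\}^r$ for them by

$$u_c=\alpha_{cs}(a)\beta_c(b),\qquad\hat u_c=\hat\alpha_{cs}(a)\hat\beta_c(b).$$

The two assignments together satisfy the formula exactly when $\hat u\le\mathbf 1-u$.

We use $Q=2r+1$ center objectives. Each gives weight 2 to the guards and to its own probes, listed in Table 2, and weight 1 to all other nodes.

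| Objective | Own probes, for $s=1,\dots,S$ |
|---|---|
| $f^c$, $1\le c\le r$ | $(s,1-\alpha_{cs},1)$, $\;(s,1,1-\beta_c)$, $\;(S+s,\hat\alpha_{cs},\hat\beta_c)$ |
| $f^{r+c}$, $1\le c\le r$ | $(s,\alpha_{cs},\beta_c)$ |
| $f^{2r+1}$ | $(s,1,1)$ |

Table 2: The probes of the objectives in Theorem 3.

At a slot, a node of weight 1 contributes at most $R+1<2R$. By Lemma 6, the vector $\frac12f(x)-R\mathbf 1$ is therefore

$$(\mathbf 1-u,\;u,\;1)\ \text{ at an early slot},\qquad(\hat u,\;\mathbf 0,\;0)\ \text{ at a late slot}.$$

At every other point, all its coordinates are positive.

The vector of an early slot has a zero coordinate, so only a slot can dominate it. The vectors of two early slots are equal or incomparable. A late slot dominates an early one exactly when $\hat u\le\mathbf 1-u$. Hence all early slots are efficient if and only if the formula is unsatisfiable.

There are $M^2S\le mn$ early slots. By (5), with $N/2$ in place of $N$, we have $mn=2^{N/2}N^{O(1)}$, and also $Q=O(N)$. An algorithm as in the theorem would decide satisfiability in $2^{(1-\varepsilon/2)N}N^{O(1)}$ time, where we may assume $\varepsilon<1$. This contradicts SETH.

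Finally, if $\mathcal X_{Par}$ is given as a list of subedges, we can test all early slots by sorting. So the same bound applies to listing $\mathcal X_{Par}$. ■

## 6 Concluding remarks

Under SETH, the shape of the objective along an edge determines whether the subedges must be inspected. Concave and convex objectives can be handled together in subcubic time as long as each has its own constraint. A center objective, or the sum of a median and an obnoxious objective, can hide an independent test at each of about $mn$ positions.

The results have limits. Theorems 2 and 3 are conditional on SETH. Theorem 1 is unconditional, but it improves on $mn$ only for very dense networks, and it inherits the very large constants of [2]. It is not a practical method, and we report no computations.

We leave open whether the problems of Theorem 1 admit a polynomial improvement over $mn$ whenever $m=n^{1+\Omega(1)}$. Theorem 3 uses logarithmically many objectives, and it does not settle the cost of the whole efficient set for a fixed number of center objectives.
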